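# A Sharp Threshold for Escaping Spurious Solutions in Online Linear Discriminant Analysis with Reshuffled Samples

Claude

*Autonomous unpublished manuscript*

## Abstract

The matrix dynamics behind the online LDA algorithm of Hiraoka et al. has stable spurious solutions. We show that the algorithm itself can leave them. Let a nondegenerate finite training set be presented in a new random order in every epoch, and let the learning coefficient be proportional to $t^{-\gamma}$ after a starting time $t_0$. The number of features may be anything up to the rank of the between-class covariance. If $0<\gamma\le 1/2$, and the initial value has a density and positive potential, then the algorithm converges to the set of true solutions with probability tending to one as $t_0\to\infty$. If $1/2<\gamma\le1$, then every stable spurious solution traps an open set of initial values for all large $t_0$.

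## 1 Introduction

Hiraoka et al. [1] studied an online algorithm for linear discriminant analysis (LDA) which stores no covariance matrix. They found that its averaged flow has stable spurious solutions. They proposed to prevent these either by changing the flow or by starting near the origin, and justified the latter scheme for one feature. They also asked how the learning coefficient should be chosen.

We show that, for a finite training set which is reshuffled in every epoch, the choice of the coefficient decides the problem of spurious solutions. Take $\eta(t)\propto t^{-\gamma}$, assume a generic condition on the data, and draw the initial value from a density. If $\sum\eta(t)^2=\infty$, a bounded trajectory almost surely reaches the true solutions or loses all of its features. Positive initial potential and a small initial coefficient make it reach the true solutions with high probability, even from inside the basin of a spurious solution. Under the classical condition $\sum\eta(t)^2<\infty$ of stochastic approximation [2], this fails whenever there are at least two features and the between-class covariance is singular.

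The potential of [1] is also the objective of the orbital minimization method [3][4]. It has no spurious optima in the definite case [3], but the between-class covariance of LDA is usually singular. For random reshuffling, convergence to critical points [5] and avoidance of strict saddles [6] are known. Such results cannot exclude the solutions of [1], which are local maxima.

Our starting point is the implicit regularizer found by Smith et al. [7] from the expansion of one epoch. Beneventano [8] analyzed locally the resulting drift along flat directions, and observed escape from a spurious minimum numerically. For sampling with replacement, a related drift near a manifold of optima is described in [9]. Here we control entire trajectories, including their boundedness and their passage through degenerate fixed points, and we identify their limits.

## 2 Online LDA with Reshuffled Samples

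### 2.1 Matrix dynamical system

Let $B\succeq0$ and $W\succ0$ be the $N\times N$ between-class and within-class covariances. Let $\lambda_1\ge\dots\ge\lambda_N\ge0$ be the generalized eigenvalues, defined by $Bp=\lambda Wp$. For an $N\times L$ matrix $A$, put $S=AA^T$, $J_B=A^TBA$, $J_W=A^TWA$, and

$$\phi(A)=\mathrm{Tr}\left[J_B\left(I-\tfrac12J_W\right)\right],\qquad f=\phi/2. \tag{1}$$

We use the Frobenius inner product and norm $|\cdot|$. The flow of [1] is

$$\frac{dA}{dt}=\nabla f(A)=GA,\qquad G=B-\tfrac12(BSW+WSB). \tag{2}$$

By [1, Theorem 1 and Corollary 2], its fixed points are the matrices

$$A=(P,Q)\,O, \tag{3}$$

where $O$ is orthogonal, $BQ=0$, and $P$ consists of $K$ generalized eigenvectors with positive eigenvalues and $P^TWP=I$. Here $0\le K\le L$. At such a point, $4f$ is the sum of these $K$ eigenvalues. Hence the set $V$ of critical values of $f$ is finite.

The set $\mathcal A_L$ of *true solutions* consists of the fixed points for which $K=L$ and the eigenvalues are $\lambda_1,\dots,\lambda_L$. A *stable spurious solution* is a fixed point with $K<L$, eigenvalues $\lambda_1,\dots,\lambda_K$, and $Q^TWQ\succ2I$ [1, Theorem 3].

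Since $f(AO)=f(A)$, we may always arrange that $J_W=\mathrm{diag}(\omega_1,\dots,\omega_L)$. For the columns $a_j$ of $A$, we then have

$$f(A)=\frac12\sum_j\left(1-\frac{\omega_j}2\right)a_j^TBa_j,\qquad Ga_j=\left(1-\frac{\omega_j}2\right)Ba_j-\frac12WSBa_j. \tag{4}$$

The bound $\omega(1-\omega/2)\le1/2$ and Ky Fan's maximum principle give, for any number $L$ of columns,

$$f(A)\le f_{\max}:=\tfrac14(\lambda_1+\dots+\lambda_L). \tag{5}$$

### 2.2 Algorithm and assumptions

The training set consists of $n$ vectors in $M$ classes. Let $\mu^c$ be the mean of class $c$, let $\mu$ be the overall mean, and let $w_i$ be the $i$th vector minus its class mean. Then

$$B=\frac1M\sum_{c=1}^M(\mu^c-\mu)(\mu^c-\mu)^T,\qquad W=\frac1n\sum_{i=1}^nw_iw_i^T.$$

One vector is presented at each step $t$. The algorithm of [1] defines $B(t)$ and the current residual $w(t)$ by the same formulas, using the running means of the vectors presented so far. With $A=A(t-1)$ and $w=w(t)$, its update is

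$$A(t)=A+\eta(t)\left[B(t)A-\tfrac12B(t)AA^Tww^TA-\tfrac12ww^TAA^TB(t)A\right]. \tag{6}$$

This is evaluated without forming $N\times N$ matrices.

*Epoch* $k$ consists of the steps $kn<t\le(k+1)n$. In each epoch, every training vector is presented once, in an independent uniformly random order. We fix $\eta_*>0$, $0<\gamma\le1$ and $t_0=k_0n$ with $k_0\ge1$, and set

$$\eta(t)=0\quad(t\le t_0),\qquad \eta(t)=\eta_*t^{-\gamma}\quad(t>t_0).$$

Thus $t_0$ determines the size of the first nonzero coefficient. The initial value $A(t_0)$ is independent of the orders.

Throughout the paper we assume:

* **(A1)** $\mathrm{rank}\,B\ge L$.
* **(A2)** The residuals $w_1,\dots,w_n$ are not contained in a union of two hyperplanes through the origin.

Condition (A2) is the complement property of phase retrieval [10]. By compactness, it gives a constant $\sigma>0$ such that

$$\frac1n\sum_i(w_i^Tu)^2(w_i^Tv)^2\ge\sigma|u|^2|v|^2\qquad(u,v\in\mathbb R^N). \tag{7}$$

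It holds for almost every training set with $n-M\ge2N-1$. Indeed, after one residual is removed from each class, any $N$ of the others are generically independent. The sizes $n=300$, $M=3$, $N=100$ used in [1] satisfy this inequality.

## 3 Spurious Solutions and the Learning Coefficient

**Theorem 1** *Let $0<\gamma\le1/2$, and let $A(t_0)$ have a density. Then, almost surely, one of the following holds:*

1. *$\mathrm{dist}(A(t),\mathcal A_L)\to0$;*
2. *$BA(t)\to0$;*
3. *$A(t)$ is unbounded.*

**Theorem 2** *Let $0<\gamma\le1/2$. Let $A(t_0)$ have a density which does not depend on $t_0$, with $\phi(A(t_0))>0$ almost surely. Then*

$$\Pr\big[\mathrm{dist}(A(t),\mathcal A_L)\to0\big]\to1\qquad(t_0\to\infty).$$

*If the density is supported in a compact subset of $\{\phi>0\}$, the probability of failure is at most $\exp(-ct_0^\gamma)$ for some $c>0$ and all large $t_0$.*

The region $\{\phi>0\}$ contains a neighborhood of every spurious solution with $K\ge1$. By (4), it also contains every $A$ with $A^TWA\prec2I$ and $BA\ne0$. Thus the starting condition of [1, Theorem 4] is sufficient for the reshuffled algorithm with any number of features.

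**Theorem 3** *Let $A_*$ be a stable spurious solution. Assume either that $1/2<\gamma\le1$, or that $K=0$ and $0<\gamma\le1$. Then $A_*$ has a neighborhood $U$ with the following property. For all large $t_0$, all $A(t_0)\in U$, and all orders of presentation, $A(t)$ converges to a stable spurious solution with the same $K$.*

If $L\ge2$ and $B$ is singular, there is a stable spurious solution with $K=L-1$, and its potential is positive. For every such training set, the conclusion of Theorem 2 therefore holds for all admissible densities **if and only if $\gamma\le1/2$**. Note that $B$ is singular whenever $M\le N$. The case $K=0$ of Theorem 3 shows that the second alternative in Theorem 1 cannot be removed.

Slow decay is needed even in the smaller region $A^TWA\prec2I$.

**Theorem 4** *There are a training set with $N=3$, $L=2$ satisfying (A1) and (A2), and a nonempty open set of initial values with $A^TWA\prec2I$, from which the flow (2) converges to stable spurious solutions. The algorithm does the same when $1/2<\gamma\le1$ and $t_0$ is large.*

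Theorems 1 and 2 are proved in Sections 4 and 5, and Theorems 3 and 4 in Section 6. From now on, $c$ and $C$ denote positive constants.

## 4 Fixed Points Which Survive Reshuffling

### 4.1 Expansion of one epoch

Write $A_k=A(kn)$ and $\eta_k=\eta_*(kn)^{-\gamma}$. Define $f_i$ and $G_i$ by replacing $W$ with $w_iw_i^T$ in (1) and (2). Then $\nabla f_i=G_iA$ and $f=\frac1n\sum_if_i$. Following [7], put

$$R(A)=\frac1{4n}\sum_i|\nabla f_i(A)|^2,\qquad g_k=\nabla f(A_k)-\eta_k\nabla R(A_k).$$

**Lemma 1** *Uniformly in the orders and in $A_k$ in a bounded set,*

$$A_{k+1}=A_k+n\eta_k\nabla f(A_k)+O(\eta_k^2). \tag{8}$$

*The derivative of the remainder with respect to $A_k$ is also $O(\eta_k^2)$. If $\gamma\le1/2$, then*

$$A_{k+1}=A_k+n\eta_kg_k+\eta_k^2\zeta_k+O(\eta_k^2|g_k|+\eta_k^3), \tag{9}$$

*where $\zeta_k=O(1)$ has mean zero given the past.*

*Proof.* In epoch $k$, the running means have error $O(1/k)$, and $\eta(t)=\eta_k(1+O(1/k))$. Each step is therefore of the form $A\mapsto A+\eta_k\nabla f_i(A)+O(\eta_k/k)$ in the $C^1$ norm on bounded sets. Since $1/k=O(\eta_k)$, composition gives (8).

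If $\gamma\le1/2$, then $1/k=O(\eta_k^2)$. Let $\pi$ be the order in the epoch, and let $H_i,H$ be the Hessians of $f_i,f$. Taylor expansion at $A_k$ gives

$$A_{k+1}=A_k+n\eta_k\nabla f+\eta_k^2\sum_{l<j}H_{\pi(j)}\nabla f_{\pi(l)}+O(\eta_k^3).$$

The conditional mean of the sum is

$$\frac12\sum_{i\ne i'}H_i\nabla f_{i'}=\frac{n^2}2H\nabla f-n\nabla R.$$

Let $\zeta_k$ be the sum minus its mean. Since $H\nabla f=O(|g_k|+\eta_k)$, we obtain (9). ∎

### 4.2 Where the corrected gradient can vanish

Equation (9) leads us to the closed set

$$\mathcal C=\left\{A:\ \liminf_{A'\to A,\ \varepsilon\downarrow0}\left|\frac{\nabla f(A')}\varepsilon-\nabla R(A')\right|=0\right\},$$

where $A'=A$ is allowed. Every point of $\mathcal C$ is a fixed point.

Let $\mathcal K$ be the compact set of fixed points (3) in which $Q$ is zero or absent. The function $f$ is invariant under the maps $A\mapsto UAO$, where $U^TBU=B$, $U^TWU=W$, and $O$ is orthogonal. These maps form a compact Lie group. Two points of $\mathcal K$ with the same list of eigenvalues lie in the same orbit, so $\mathcal K$ is a finite union of orbits.

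The next lemma is the reason why spurious solutions are left.

**Lemma 2** *If $A\in\mathcal C$ and $K\ge1$, then $A\in\mathcal K$. Moreover, $R(\mathcal C)$ is a compact set of measure zero.*

*Proof.* We may assume that $1\le K<L$ and $A=(P,Q)$. For $A'$ near $A$, let $E$ be the spectral projector of $J_B(A')$ for its $L-K$ smallest eigenvalues. Decompose

$$Z=A'E=Z_0+Z_1,$$

where the columns of $Z_0$ lie in $\ker B$ and those of $Z_1$ in the range of $B$. As $A'\to A$, we have $Z_0\to(0,Q)$ and $Z_1\to0$.

We test the gradient against $Z_0-Z_1$, in the spirit of the balance laws for linear networks [11]. Evaluate $G$, $S$ and $J_B$ at $A'$. The matrix $G$ is symmetric, and $Z_0^TGZ_0=0$ by (2). Hence

$$\langle\nabla f(A'),Z_0-Z_1\rangle=\mathrm{Tr}\left[(Z_0-Z_1)^TG(Z_0+Z_1)\right]=-\mathrm{Tr}\left[Z_1^TGZ_1\right].$$

Since $E$ commutes with $J_B$, we have $Z_1^TBS=EJ_BA'^T=(Z^TBZ)Z^T$. It follows that

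$$\langle\nabla f(A'),Z_0-Z_1\rangle=-\mathrm{Tr}\left[Z^TBZ\,(I-Z^TWZ_1)\right]\le0$$

for all $A'$ near $A$, because $Z^TBZ\succeq0$ and $Z^TWZ_1\to0$. Divide by $\varepsilon$ and pass to the limit along a sequence from the definition of $\mathcal C$. This gives $\langle\nabla R(A),(0,Q)\rangle\le0$.

On the other hand, $BS$ is constant on the line $s\mapsto(P,sQ)$, and so is every $G_i$. On this line,

$$R=\mathrm{const}+\frac{s^2}{4n}\sum_i|G_iQ|^2,\qquad G_iQ=-\tfrac12BSw_iw_i^TQ.$$

Differentiating at $s=1$ and using (7), we get

$$\langle\nabla R(A),(0,Q)\rangle=\frac1{8n}\sum_i|BSw_i|^2|Q^Tw_i|^2\ge\frac\sigma8|BS|^2|Q|^2.$$

Since $K\ge1$, we have $BS\ne0$. Hence $Q=0$.

For the second claim, note that $R=0$ at every fixed point with $K=0$. Let $A\in\mathcal C\cap\mathcal K$. The gradient $\nabla f$ is everywhere orthogonal to the vector fields which generate the group action. By the definition of $\mathcal C$, so is $\nabla R(A)$ at $A$. Thus $A$ is a critical point of $R$ restricted to its orbit. Sard's theorem, applied to the finitely many orbits, shows that the compact set $R(\mathcal C\cap\mathcal K)$ has measure zero. ∎

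### 4.3 Estimates far from the origin

The superlevel sets of $f$ can be unbounded, since $Q$ in (3) is unrestricted in size. We need two estimates which hold uniformly on them. Put $d(s)=\mathrm{dist}(s,V)$.

**Lemma 3** *For every real $f_0$ there are $c_0>0$ and $\theta\in(1/2,1)$ such that*

$$|\nabla f(A)|\ge c_0\,d(f(A))^\theta\qquad\text{whenever } f(A)\ge f_0. \tag{10}$$

*If $f_0>0$, then $\{f\ge f_0,\ R\le\rho\}$ is bounded for every $\rho$.*

*Proof.* The identity

$$4f(A)=\mathrm{Tr}(BW^{-1})-\left|B^{1/2}(W^{-1}-S)W^{1/2}\right|^2 \tag{11}$$

shows that $B^{1/2}S$ is bounded on $\{f\ge f_0\}$. So is $|B^{1/2}A|^2=\mathrm{Tr}(BS)$.

Diagonalize $J_W$ and put $b_j=|B^{1/2}a_j|$. Then $|WSBa_j|\le Cb_j$ and $|Ba_j|\ge cb_j$. By (4), there is a constant $\omega_0>2$ such that

$$\omega_jb_j\le C|\nabla f(A)|\qquad\text{if }\omega_j>\omega_0.$$

Let $A'$ be obtained from $A$ by setting these columns to zero. By (4), $|f(A)-f(A')|\le C|\nabla f(A)|^2$. Removing $a_j$ changes a retained column $Ga_l$ of the gradient by $\frac12Wa_j(a_j^TBa_l)$, whose norm is at most $C\sqrt{\omega_j}\,b_j$. Hence $|\nabla f(A')|\le C|\nabla f(A)|$.

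The matrix $A'$ lies in the fixed compact set $\{J_W\preceq\omega_0I\}$. The Łojasiewicz inequality [12] states that a real analytic function satisfies $|\nabla f|\ge c|f-f(A_*)|^\theta$ near any point $A_*$, for some $\theta<1$. The exponent may be increased. A finite covering gives $d(f(A'))\le C|\nabla f(A')|^{1/\theta}$ with $\theta\in(1/2,1)$. Therefore

$$d(f(A))\le C\left(|\nabla f(A)|^{1/\theta}+|\nabla f(A)|^2\right).$$

This proves (10) when $|\nabla f(A)|\le1$. Otherwise (10) follows from the boundedness of $d(f)$ on $\{f\ge f_0\}$.

Finally, consider

$$\nabla f_i=BA-\tfrac12w_iw_i^TSBA-\tfrac12BSw_iw_i^TA.$$

The first two terms are bounded on $\{f\ge f_0\}$. By (7), the mean square of the third is at least $\frac\sigma4|BS|^2|A|^2$. If $f_0>0$, then $\mathrm{Tr}(BS)\ge2f_0$ bounds $|BS|$ from below. Hence $R(A)\ge c|A|^2-C$. ∎

## 5 Escaping from Spurious Solutions

In this section $\gamma\le1/2$. Fix $f_0$ and a compact set $D\subset\{f\ge f_0\}$, and take $c_0,\theta$ from Lemma 3. The estimates below concern large $k$ and hold as long as the iterates lie in $D$. The meaning of "large" and the constants $c,C$ may depend on $D$, but not on $k_0$ or the trajectory. The constants $c_0$ and $\theta$ do not depend on $D$.

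### 5.1 Fast and slow phases

Choose $\kappa>0$ with $\theta(1+\kappa)<1$, so that $\kappa<1$, and put $\delta_k=\eta_k^{1+\kappa}$. Call epoch $k$ *slow at level* $v\in V$ if $|f(A_k)-v|\le\delta_k$, and *fast* if there is no such $v$. A *phase* is a maximal run of fast epochs, or of slow epochs at one level.

**Lemma 4** *While a trajectory stays in $D$ from a large epoch on, it has at most $2|V|+1$ phases. Each fast phase is finite, and the sum of $|A_{k+1}-A_k|$ over it is at most*

$$\ell=\frac{16}{c_0}\int_{f_0}^{f_{\max}}d(s)^{-\theta}\,ds<\infty.$$

*Proof.* Write $F_k=f(A_k)$ and $\Delta_k=F_{k+1}-F_k$, and evaluate $\nabla f$ at $A_k$. By (8),

$$\Delta_k\ge\tfrac n2\eta_k|\nabla f|^2-C\eta_k^3.$$

If $d(F_k)\ge\delta_k/2$, then (10) gives $|\nabla f|/\eta_k\ge c\eta_k^{\theta(1+\kappa)-1}\to\infty$. In that case

$$\eta_k^3\le\tfrac n4\eta_k|\nabla f|^2\le\Delta_k\le3n\eta_k|\nabla f|^2,\qquad|A_{k+1}-A_k|\le2n\eta_k|\nabla f|. \tag{12}$$

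Otherwise $|F_k-v'|<\delta_k/2$ for some $v'\in V$, and

$$F_{k+1}\ge v'-\delta_k/2-C\eta_k^3\ge v'-\delta_{k+1}. \tag{13}$$

For each $v\in V$, both properties $F_k\ge v-\delta_k$ and $F_k>v+\delta_k$ pass from $k$ to $k+1$. In case (12), this follows from $0\le\delta_k-\delta_{k+1}=O(\eta_k^{3+\kappa})$. In case (13), the first property forces $v'\ge v$ and the second forces $v'>v$. Thus the slow epochs at each level are consecutive, which bounds the number of phases.

Suppose that a fast phase never ends. Then $F_k$ increases to a limit $v$, and $v\in V$ by (10), (12) and $\sum\eta_k=\infty$. For large $k$, the gap $u_k=v-F_k$ exceeds $\delta_k$ and satisfies

$$u_{k+1}\le u_k\left(1-c\eta_k\delta_k^{2\theta-1}\right).$$

Here $\eta_k\delta_k^{2\theta-1}$ is a power of $\eta_k$ with exponent less than $2$. It is therefore at least $ck^{-\beta}$ for some $\beta<1$. So $u_k$ decays faster than every power of $k$, contradicting $u_k>\delta_k$.

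For a fast epoch, let $m_k=\max(d(F_k),\Delta_k)$. By (12), $\Delta_k^\theta\le\Delta_k^{1/2}\le|\nabla f|/c_0$ for large $k$. Together with (10), this gives $|\nabla f|\ge c_0m_k^\theta$. Since $d(s)\le2m_k$ on $[F_k,F_{k+1}]$,

$$|A_{k+1}-A_k|\le\frac{8\Delta_k}{|\nabla f|}\le\frac{16}{c_0}\int_{F_k}^{F_{k+1}}d(s)^{-\theta}\,ds.$$

Summing over the phase proves the length bound. ∎

### 5.2 Decrease of $R$ in a slow phase

We first bound the effect of the random orders. Set $\zeta_j=0$ when $A_j\notin D$. Let $\Omega_k$ be the event that

$$\sum_{j=k}^{m-1}\left(\eta_j\langle g_j,\zeta_j\rangle+\tfrac n4|g_j|^2\right)\ge-\eta_k\qquad\text{for all }m>k. \tag{14}$$

We have $|\eta_j\langle g_j,\zeta_j\rangle|\le C\eta_k|g_j|$. By Hoeffding's lemma, the exponential of $-c\eta_k^{-2}$ times the sum in (14) is a supermartingale in $m$, for a small $c$. The maximal inequality for nonnegative supermartingales gives

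$$\Pr(\Omega_k^c)\le\exp(-c/\eta_k). \tag{15}$$

**Lemma 5** *Let $D'\subset D$ be compact and disjoint from $\mathcal C$. There is $c>0$ such that the following holds on $\Omega_k$ for all large $k$. If $k<m$ belong to one slow phase and $A_k,\dots,A_{m-1}\in D'$, then*

$$R(A_k)-R(A_m)\ge c\sum_{j=k}^{m-1}\left(\eta_j^2+|A_{j+1}-A_j|\right)-3\eta_k^\kappa. \tag{16}$$

*Proof.* Let $v$ be the level of the phase, and put

$$e_j=\frac{f(A_j)-v}{\eta_j}-R(A_j).$$

During the phase, $|e_j+R(A_j)|\le\eta_j^\kappa$. By (9) and Taylor's formula, the increment of the function $f-\eta_jR$ from $A_j$ to $A_{j+1}$ is at least

$$\tfrac n2\eta_j|g_j|^2+\eta_j^2\langle g_j,\zeta_j\rangle-C\eta_j^4.$$

Changing the denominator from $\eta_j$ to $\eta_{j+1}$ costs at most $\delta_{j+1}(\eta_{j+1}^{-1}-\eta_j^{-1})\le C\eta_j^\kappa/j\le C\eta_j^{2+\kappa}$. Hence

$$e_{j+1}-e_j\ge\tfrac n2|g_j|^2+\eta_j\langle g_j,\zeta_j\rangle-C\eta_j^{2+\kappa}.$$

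Summing and using (14), we obtain

$$R(A_k)-R(A_m)\ge\sum_{j=k}^{m-1}\left(\tfrac n4|g_j|^2-C\eta_j^{2+\kappa}\right)-3\eta_k^\kappa.$$

The definition of $\mathcal C$ and the compactness of $D'$ give $|g_j|\ge c\eta_j$ for large $j$. So each summand is at least $\frac n8|g_j|^2$. By (9), we also have $\eta_j^2+|A_{j+1}-A_j|\le C|g_j|^2$. ∎

**Lemma 6** *Almost surely, if $(A_k)$ is bounded, then $f(A_k)$ converges to an element of $V$ and $\mathrm{dist}(A_k,\mathcal C)\to0$.*

*Proof.* It suffices to consider trajectories in a fixed closed ball $D$. By (15) and the Borel–Cantelli lemma, $\Omega_k$ holds for all large $k$. By Lemma 4, the trajectory ends in an infinite slow phase. This proves the first claim.

Suppose that $R(A_k)$ does not converge. By Lemma 2, there is an interval $[a,b]$, with $a<b$, which lies strictly between its lower and upper limits and misses $R(\mathcal C)$. The sequence crosses this interval upward infinitely often, with increments tending to zero. This contradicts (16) for $D'=D\cap R^{-1}[a,b]$. Hence $R(A_k)$ converges.

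Now fix $r>0$ and take $D'=\{A\in D:\mathrm{dist}(A,\mathcal C)\ge r\}$. Since $\sum\eta_k^2=\infty$, (16) prevents the trajectory from remaining in $D'$ forever. If $\mathrm{dist}(A_k,\mathcal C)\ge2r$, the trajectory travels a distance at least $r$ before leaving $D'$. Then $R$ falls by at least $cr-3\eta_k^\kappa$. Since $R(A_k)$ converges, this is impossible for large $k$. ∎

### 5.3 The remaining saddles

Let $\mathcal K'=\mathcal K\setminus\mathcal A_L$. This is the part of $\mathcal K$ where $f<f_{\max}$, and it is a finite union of orbits. Avoidance of strict saddles from a random start is a familiar principle [13]. We give a cone argument which covers the present time-dependent maps.

**Lemma 7** *For each fixed sequence of orders, the initial values for which $\mathrm{dist}(A_k,\mathcal K')\to0$ form a null set.*

*Proof.* At each point of $\mathcal K'$, the Hessian $H$ of $f$ has a positive eigenvalue. If $K<L$, then by (A1) there is a generalized eigenvector $p$ with positive eigenvalue which is $W$-orthogonal to $P$. Replacing a zero column by $sp$ increases $f$ at order $s^2$. If $K=L$, the same is achieved by rotating a column toward an unused eigenvector with a larger eigenvalue.

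The Hessians along an orbit are congruent, so their inertia is constant. By compactness, their positive eigenvalues are at least $4\nu$ for some $\nu>0$. Fix a small $\xi>0$. Choose a compact neighborhood $\mathcal N$ of $\mathcal K'$ on which $|\nabla f|<\nu\xi/2$, and on which $H$ has an eigenvalue above $3\nu$ and none in $[\nu,3\nu]$. For large $k$, let $\mathcal Z_k$ be the closed set of values of $A_k$ whose trajectories stay in $\mathcal N$ from epoch $k$ on.

Take two such trajectories $A_j,A_j'$, and put

$$X_j=A_j'-A_j,\quad\tilde H_j=H(A_j)-2\nu I,\quad q_j=\langle X_j,\tilde H_jX_j\rangle,\quad h_j=n\eta_j.$$

Suppose that $|X_k|\le\xi$ and $q_k>0$. As long as $|X_j|\le\xi$, Lemma 1 gives

$$X_{j+1}=(1+2\nu h_j)X_j+h_j\tilde H_jX_j+O\big(h_j(\xi+h_j)|X_j|\big)$$

and $\tilde H_{j+1}-\tilde H_j=O(h_j(\xi+h_j))$. Since $|\tilde H_jX_j|\ge\nu|X_j|$, we get

$$q_{j+1}=(1+2\nu h_j)^2q_j+2h_j|\tilde H_jX_j|^2+O\big(h_j(\xi+h_j)|X_j|^2\big)\ge(1+2\nu h_j)^2q_j.$$

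As $\sum h_j=\infty$, there is a first $m$ with $|X_m|>\xi$. At this time $|X_m|\le2\xi$ and $q_m>0$. Therefore

$$\langle X_m,\nabla f(A_m')-\nabla f(A_m)\rangle\ge2\nu|X_m|^2-C|X_m|^3\ge\nu|X_m|^2.$$

This contradicts the bound on $|\nabla f|$ in $\mathcal N$.

Thus, near each of its points, $\mathcal Z_k$ misses a nonempty open cone with vertex at that point. By Lebesgue's density theorem, $\mathcal Z_k$ is null.

Each step (6) is a polynomial map whose derivative at $0$ is multiplication by the invertible matrix $I+\eta(t)B(t)$. Its Jacobian is therefore nonzero almost everywhere, and preimages of null sets are null. Pull the sets $\mathcal Z_k$ back to time $t_0$ and take their union. ∎

**Proof of Theorem 1.** Suppose that the trajectory is bounded, and let $v=\lim f(A_k)$ as in Lemma 6. If $v=0$, every limit point is a fixed point with $K=0$, so $BA_k\to0$. If $v>0$, every limit point lies in $\mathcal K$ by Lemma 2. The case $0<v<f_{\max}$ has probability zero by Lemma 7 and Fubini's theorem. If $v=f_{\max}$, every limit point lies in $\mathcal A_L$. Finally, the motion within an epoch tends to zero. ∎

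### 5.4 Boundedness

**Proof of Theorem 2.** The first statement follows from the second by exhausting $\{\phi>0\}$ with compact sets. So let $A(t_0)$ lie in a compact subset of $\{\phi>0\}$, contained in a ball of radius $r_0$ about the origin.

Choose $f_0>0$ below the minimum of $f$ on this set, and below half the smallest positive element of $V$. Lemmas 3 and 4 give a length $\ell$ which does not depend on $D$. For $i=0,\dots,2|V|$, define

$$\rho_i=2+\max\left\{\max_{\mathcal C}R,\ \max_{|A|\le r_i}R\right\},$$

$$r_{i+1}=1+\max\Big\{r_i+\ell,\ \sup\{|A|:f(A)\ge f_0,\ R(A)\le\rho_i\}\Big\}.$$

These numbers are finite by Lemmas 2 and 3. Now choose

$$D=\{f\ge f_0,\ |A|\le r_{2|V|+1}\},\qquad D_i'=D\cap\{R\ge\rho_i-1\}.$$

Each $D_i'$ is disjoint from $\mathcal C$. Take $k_0$ large for these finitely many sets. By (15), all the events $\Omega_k$ with $k\ge k_0$ hold with probability at least $1-\exp(-ct_0^\gamma)$. We show that the trajectory then stays in $D$, arguing up to its first possible exit.

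First, the inequality $f(A_k)\ge f_0$ is preserved. In case (12), $f$ increases. In case (13), the level $v'$ must be positive, so $v'-\delta_{k+1}\ge f_0$.

Next, suppose that a phase begins in the ball of radius $r_i$. If the phase is fast, it moves a distance at most $\ell$. If it is slow, it begins with $R\le\rho_i-2$. It cannot reach $R>\rho_i$, because an upward crossing of $[\rho_i-1,\rho_i]$ would contradict (16) for $D_i'$. In both cases, the phase and the first iterate after it lie in the ball of radius $r_{i+1}$.

There are at most $2|V|+1$ phases, so the trajectory never leaves $D$. This excludes the third alternative of Theorem 1, and $f\ge f_0$ excludes the second. ∎

## 6 When the Algorithm Is Trapped

### 6.1 Trapping neighborhoods

**Proof of Theorem 3.** Near $A_*$, the matrix $J_W$ has $L-K$ eigenvalues greater than $2$. Their terms in (4) are nonpositive. Applying (5) to the other $K$ columns gives $f\le f_*:=f(A_*)$.

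Choose a closed ball about $A_*$ on which this holds and on which $|\nabla f|\ge c(f_*-f)^\theta$. The exponent $\theta<1$ can be taken as close to $1$ as we wish. If the ball is small, every fixed point in it has value $f_*$, has $\mathrm{rank}\,J_B\ge K$, and has $L-K$ eigenvalues of $J_W$ above $2$. It is thus a stable spurious solution with the same $K$.

In this ball,

$$A_{k+1}=A_k+n\eta_k\left[\nabla f+O\big(\eta_k|\nabla f|+k^{-\beta}\big)\right] \tag{17}$$

for an exponent $\beta$ with $\gamma+\beta>1$. If $\gamma>1/2$, take $\beta=\gamma$ and use (8). If $K=0$, take $\beta=1$. Indeed, in that case $\nabla f=BA(I-J_W/2)+O(|BA|^2)$, so that $|\nabla f_i|\le C|BA|\le C|\nabla f|$ near $A_*$. The motion within the epoch is then $O(\eta_k(|\nabla f|+1/k))$, which gives (17).

We now use the finite-length argument with errors of [5]. By (17),

$$f(A_{k+1})-f(A_k)\ge\tfrac n2\eta_k|\nabla f|^2-C\eta_kk^{-2\beta}.$$

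With the same $C$, put

$$\tau_k=C\sum_{j\ge k}\eta_jj^{-2\beta}=O(k^{1-\gamma-2\beta}),\qquad u_k=f_*-f(A_k)+\tau_k>0.$$

Then $u_k-u_{k+1}\ge\frac n2\eta_k|\nabla f|^2$ and $u_k^\theta\le C(|\nabla f|+\tau_k^\theta)$. By concavity,

$$u_k^{1-\theta}-u_{k+1}^{1-\theta}\ge\frac{c\eta_k|\nabla f|^2}{|\nabla f|+\tau_k^\theta}\ge c\eta_k\left(|\nabla f|-\tau_k^\theta\right).$$

Until it leaves the ball of half the radius, the trajectory therefore has length at most

$$Cu_{k_0}^{1-\theta}+C\sum_{k\ge k_0}\eta_k\left(\tau_k^\theta+k^{-\beta}\right).$$

Since $\gamma+\beta>1$, the series converges when $\theta$ is close to $1$. The bound is arbitrarily small when $A(t_0)$ is close to $A_*$ and $k_0$ is large. So the trajectory never leaves, and it converges. Its limit is a fixed point, because $\sum\eta_k|\nabla f(A_k)|<\infty$ and $\sum\eta_k=\infty$. ∎

### 6.2 An example with two features

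**Proof of Theorem 4.** Take

$$B=\mathrm{diag}(1,0,\tfrac12),\qquad W=\begin{pmatrix}2&1&0\\1&1&0\\0&0&1\end{pmatrix}.$$

Three classes of equal size can realize this $B$. Generic residuals, transformed linearly to have covariance $W$, satisfy (A2). The generalized eigenvalues are $1,\frac12,0$, and the first eigenvector is $p=(1,-1,0)^T$. Let $\mathbf e_j$ denote the standard basis vectors.

The matrices with zero third row form an invariant subspace of (2), which we identify with the $2\times2$ matrices. By (11), $4f=1-|\Psi|^2$ there, where $\Psi(A)$ is the first row of $(W^{-1}-S)W^{1/2}$. At the invertible matrix $\bar A=(p,\sqrt2\,\mathbf e_2)$, the map $\Psi$ vanishes and is a submersion. Near $\bar A$, its zero set consists of the fixed points $(p,\sqrt\omega\,\mathbf e_2)O$.

At $\bar A$, the direction $T=(0,\mathbf e_2)$ is tangent to this set. The direction $Y=(\mathbf e_1\mathbf e_2^T+\mathbf e_2\mathbf e_1^T)\bar A$ is normal to it, being the gradient of $S_{12}$.

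Start the flow at $\bar A+s(T-Y)$ with small $s>0$. Since $\nabla f=-\frac12D\Psi^T\Psi$, the value $|\Psi|$ decays exponentially and the path has length $O(s)$. Along the path, the component of $\nabla f$ in the tangent space at $\bar A$ is $O(s|\Psi|)$. The limit is therefore $\bar A+sT+O(s^2)$.

The largest eigenvalue of $J_W$ is simple and equals $2$ at $\bar A$. Its derivatives in the directions $T$ and $Y$ are $2\sqrt2$ and $4$. It is thus less than $2$ at the initial value and greater than $2$ at the limit. So the limit is a stable spurious solution of the full system, with $K=1$.

This limit is a local maximum, and the Łojasiewicz length bound gives it a trapping neighborhood for the flow. Theorem 3 gives one for the algorithm. All nearby initial values in $\mathbb R^{3\times2}$ enter these neighborhoods in finite time under the flow. By (8), the algorithm follows the flow on finite time intervals as $t_0\to\infty$, so it enters as well. ∎

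## 7 Conclusion

For online LDA on a reshuffled training set satisfying (A1) and (A2), stability under the averaged flow does not determine the outcome of learning. With a coefficient proportional to $t^{-\gamma}$, the second-order effect of the updates removes every spurious solution which retains a feature exactly when $\gamma\le1/2$. This gives a guideline for the unmodified update rule: draw the initial value from a density with positive potential, begin with a small coefficient, and choose $0<\gamma\le1/2$.

The theorems give no bound on the total learning time. They also do not cover a constant coefficient or sampling with replacement. The proof relies on the cancellation of first-order sampling errors within each epoch, so the latter case needs a different argument.
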